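# Optimal stable policies under one average-cost constraint can require any number of deterministic policies

Claude

*Autonomous unpublished manuscript*

**Abstract** The order of a constrained average-cost Markov decision problem is the least number of deterministic policies that must be mixed to obtain an optimal stable policy. González-Hernández and Villarreal (2009) state that the order is at most $m+1$ under $m$ constraints and nonatomic transitions. We show that this bound is false. Fix a compact, weakly continuous system in which a freely chosen action determines the law of the next state, and suppose that uncountably many of these laws are mutually singular. With continuous costs and one constraint, the order, as a function of the constraint bound in $[0,1]$, can be any lower semianalytic function with values in $\{1,2,\dots,\infty\}$, and no other. For systems without an uncountable mutually singular family of transition laws, the bound $m+1$ holds under the usual continuity and compactness assumptions, and it improves to $1$ for nonatomic transitions.

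**Keywords** Markov decision processes · Constraints · Stable measures · Singular noise · Analytic sets

**Mathematics Subject Classification** 90C40 · 03E15

## 1 Introduction

We study how much randomization is needed to minimize an expected average cost under $m$ average-cost constraints, when both the policy and the initial distribution are chosen. Under standard assumptions there is a stable solution, that is, a stationary policy started from an invariant distribution (Hernández-Lerma et al. 2003). González-Hernández and Villarreal (2009, Theorem 2) state that, for nonatomic transitions, the policy can be taken to be a mixture of $m+1$ deterministic ones. With one constraint, the number $r(k)$ of deterministic policies needed at the constraint bound $k$ would then be at most $2$.

Our main result (Theorem 2) identifies all possible functions $r$ on $[0,1]$. It applies to every compact, weakly continuous system in which the controller can choose freely among uncountably many mutually singular laws for the next state. For continuous costs, the only restriction is that the sets $\{k:r(k)\le n\}$ be analytic. For instance, a deterministic stable policy can be optimal at the bounds in a non-Borel set, while at every other bound all optimal stable policies need a continuum of actions. The singularity assumption cannot be dropped (Theorem 3).

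Bounds on randomization are classical for finite and countable state spaces (Beutler and Ross 1985; Borkar 1994). For total costs on Borel spaces, mixtures of $m+1$ deterministic policies suffice under absorption and continuity assumptions (Feinberg and Rothblum 2012; Piunovskiy and Zhang 2024). One deterministic policy suffices in atomless uniformly absorbing models (Feinberg and Piunovskiy 2019; Dufour and Prieto-Rumeau 2025). For unconstrained average costs, deterministic optimality has been obtained under small-set conditions (Arapostathis and Borkar 2019; Arapostathis and Yüksel 2023).

The closest negative result we know is that of Jenkinson (2006): every ergodic measure of a compact dynamical system is the unique optimizer of some continuous function. Taking the inverse branches of a shift as actions, one obtains particular systems whose optimal stable policy is randomized. Here the noise is given in advance, and the exact amount of randomization is prescribed at all constraint bounds at once.

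We force the statistics of all stable measures by closed conditions, in the spirit of the Jewett–Krieger theorem (Jewett 1970; Krieger 1972). The conditions are kept satisfiable by the greedy step of Blackwell (1956). Lemma 3 is a variant of known constructions of orthogonal kernels (Burgess and Mauldin 1981). The proof of Theorem 3 combines an extreme-point argument, as in Dufour and Prieto-Rumeau (2025), with the idea of special functions (Neveu 1972).

Section 2 fixes the terminology. Section 3 states and proves the results. Section 4 gives three examples, starting with an inventory system.

## 2 Preliminaries

Let $\overline{\mathbb N}=\{1,2,\dots,\infty\}$ be the one-point compactification of $\mathbb N$, and let $\mathcal C=\{0,1\}^{\mathbb N}$. We write $\langle\mu,g\rangle=\int g\,d\mu$.

A subset of a Polish space $S$ is *analytic* if it is the projection of a closed subset of $S\times\mathbb N^{\mathbb N}$. Analytic sets include the Borel sets and are preserved by countable unions, countable intersections, and Borel images and preimages. An analytic set is *complete* if every analytic subset of $\mathcal C$ is a continuous preimage of it. A complete analytic set is not Borel (Kechris 1995). A function $r:[0,1]\to\overline{\mathbb N}$ is *lower semianalytic* if $\{r\le n\}$ is analytic for every $n\in\mathbb N$.

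**Definition 1** A *system* $(\mathbb X,\mathbb A,A,Q)$ consists of Borel spaces $\mathbb X$ of states and $\mathbb A$ of actions, sets $A(x)$ of admissible actions, and a stochastic kernel $Q$ on $\mathbb X$ given $\mathbb K=\{(x,a):a\in A(x)\}$. The set $\mathbb K$ is Borel and contains the graph of a Borel map $\mathbb X\to\mathbb A$. Such maps are called *selectors*. A *model* is a system together with Borel costs $c,d_1,\dots,d_m:\mathbb K\to[0,\infty)$.

**Definition 2** A *control* is a stochastic kernel $\varphi$ on $\mathbb A$ given $\mathbb X$ with $\varphi(A(x)|x)=1$. It is *$n$-randomized* if
$$\varphi(\cdot|x)=\sum_{i=1}^n\alpha_i\delta_{f_i(x)}$$
for some selectors $f_i$ and constants $\alpha_i\ge0$ with sum $1$. It is *deterministic* if it is $1$-randomized.

Every probability measure on $\mathbb K$ disintegrates as $\mu=\nu\otimes\varphi$, where $\nu$ is its state marginal and $\varphi$ is a control, unique $\nu$-a.e.

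**Definition 3** A probability measure $\mu=\nu\otimes\varphi$ on $\mathbb K$ is *stable* if $\langle\mu,c\rangle<\infty$ and
$$\nu(\cdot)=\int Q(\cdot|z)\,\mu(dz).\tag{1}$$

## 3 The order of a control problem

The control problem (CP) is to choose a policy $\pi$, possibly randomized and history dependent, and an initial distribution $\nu$ that minimize
$$J(\pi,\nu)=\limsup_{n\to\infty}\frac1n\,\mathrm E^\pi_\nu\sum_{t=0}^{n-1}c(x_t,a_t)$$
subject to $J_i(\pi,\nu)\le k_i$ for $i=1,\dots,m$. Here $J_i$ is defined like $J$, with $d_i$ in place of $c$.

**Hypothesis 1**

(a) CP is consistent: some pair satisfies the constraints and has finite cost.

(b) The sets $\{c\le b\}$, $b\in\mathbb R$, are compact, and each $d_i$ is lower semicontinuous.

(c) $Q$ is weakly continuous.

We use the following known result (Hernández-Lerma et al. 2003, Theorem 3.2 and Lemma 3.5).

**Theorem 1** *Under Hypothesis 1, the value of* CP *is the minimum of $\langle\mu,c\rangle$ over the stable measures with $\langle\mu,d_i\rangle\le k_i$ for all $i$, and this minimum is attained.*

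**Definition 4** The minimizers in Theorem 1 are the *optimal stable measures*. The *order* of CP is the least $n$ for which some optimal stable measure has an $n$-randomized control. It is $\infty$ if there is no such $n$.

**Hypothesis 2**

(a) $\mathbb X$, $\mathbb A$ and $\mathbb K$ are compact, and $Q$ is weakly continuous.

(b) There are compact sets $X\subset\mathbb X$ and $Y\subset\mathbb A$ with $X\times Y\subset\mathbb K$, and a stochastic kernel $N$ on $X$ given $Y$, such that $Q(\cdot|x,y)=N(\cdot|y)$ on $X\times Y$.

(c) The laws $N(\cdot|y)$, $y\in Y$, include an uncountable mutually singular family.

**Theorem 2** *Fix a system satisfying Hypothesis 2. For a function $r:[0,1]\to\overline{\mathbb N}$, the following are equivalent.*

(a) *$r$ is lower semianalytic.*

(b) *There are continuous costs $c$ and $d_1=d$ such that, for every $k\in[0,1]$, the problem with the single constraint $J_1\le k$ is consistent and has order $r(k)$.*

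*Moreover, given* (a) *and $0<\varepsilon<1$, the costs can be chosen so that the following holds for every $k$. The value is $(1-k)^2$. For every optimal stable measure $\nu\otimes\varphi$ there is a set of states of $\nu$-measure at least $1-\varepsilon$ on which the support of $\varphi(\cdot|x)$ has at least $r(k)$ points, and on which $\varphi(\cdot|x)$ is nonatomic if $r(k)=\infty$.*

**Theorem 3** *Suppose that Hypothesis 1 holds and that every mutually singular family among the laws $Q(\cdot|z)$, $z\in\mathbb K$, is countable. Then the order is at most $m+1$. If these laws are also nonatomic, the order is $1$.*

*Remark 1* Hypothesis 2 allows nonatomic $Q$ (see Sect. 4), so Theorem 2 refutes Theorem 2 of González-Hernández and Villarreal (2009). Their Lemma 2 splits a randomized control by changing it at one state. That state has measure zero, so the measure $\nu\otimes\varphi$ is not split, and the description of extreme measures in their Lemma 4 does not follow.

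*Remark 2* The last part of Theorem 2 shows that the lower bound persists if the weights $\alpha_i$ may depend on the state. All our lower bounds concern stable solutions. We claim nothing about optimal pairs whose initial distribution is not invariant.

We prepare the proof of Theorem 2 with four lemmas, in which Hypothesis 2 is in force.

**Lemma 1** *For each $n\in\mathbb N$, the triples $(c,d,k)$ with continuous costs for which* CP *is consistent and has order at most $n$ form an analytic subset of $C(\mathbb K)^2\times\mathbb R$.*

*Proof* Disintegrations $\mu=\nu_\mu\otimes\varphi_\mu$ can be chosen jointly Borel in $(\mu,x)$ (Bertsekas and Shreve 1978, Proposition 7.27). The measures with a deterministic control are those satisfying
$$\iiint\operatorname{dist}(a,a')\,\varphi_\mu(da|x)\,\varphi_\mu(da'|x)\,\nu_\mu(dx)=0,$$
so they form a Borel set. The measures with an $n$-randomized control are the convex combinations of $n$ such measures with a common state marginal. They therefore form an analytic set $\mathcal R_n$.

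The stable measures form a compact set. Hence the value $\rho(c,d,k)$, taken to be $+\infty$ for inconsistent problems, is lower semicontinuous. The set in the lemma is the projection of the analytic set of all $(c,d,k,\mu)$ such that $\mu\in\mathcal R_n$ is stable, $\langle\mu,d\rangle\le k$ and $\langle\mu,c\rangle\le\rho(c,d,k)$. □

**Lemma 2** *Every compact set $K\subset X\times Y$ that projects onto $X$ carries a stable measure.*

*Proof* The set $K$ contains the graph of a Borel map on $X$. Use this map as a policy from any state in $X$, and average the laws of the first $n$ state–action pairs. Any weak limit point $\mu$ of these averages is carried by $K$. By telescoping and weak continuity,
$$\int\Big[u(x)-\int u(x')\,N(dx'|y)\Big]\mu(dx,dy)=0\qquad\text{for all }u\in C(X),$$
which is (1). □

The next lemma lets an action store information that can be read, with small error, from the next state.

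**Lemma 3** *There are a set $E\subset Y$ homeomorphic to $\mathcal C$, a Borel set $Z\subset X$, and a countable algebra $\mathcal A$ generating the Borel sets of $X$, such that:*

(a) *$N(Z|y)=0$ for all $y\in E$, and $Z$ contains the boundary in $X$ of every set in $\mathcal A$.*

(b) *For every locally constant map $v$ on $E$ and every $\delta>0$, there is a map $w:X\to v(E)$, with level sets in $\mathcal A$, such that $N(\{w\ne v(y)\}|y)\le\delta$ for all $y\in E$.*

*Proof* An uncountable subset of $Y$ contains a nonempty countable set without isolated points. Choose such a set $Y_0$ whose laws are mutually singular. Call a set *negligible* if it is null for all these laws. For a compact subset of $X$, the open $\delta$-neighborhood has negligible boundary for all but countably many $\delta$. In particular, $X$ has a base $O_1,O_2,\dots$ of sets with negligible boundaries.

We construct open balls $W_\omega\subset Y$ centered at points $y_\omega\in Y_0$, indexed by nonempty binary words $\omega$. Start with $W_\emptyset=Y$. At stage $n$, choose two distinct points of $Y_0$ in each set of stage $n-1$. The resulting $2^n$ laws are mutually singular. By inner regularity, there are disjoint open sets $O_\omega\subset X$, $|\omega|=n$, with negligible boundaries and $N(O_\omega|y_\omega)>1-2^{-n}$.

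Let $Z_n$ be the union of the boundaries of the $O_i$ with $i\le n$ and of the $O_\omega$ with $|\omega|\le n$. It is closed and negligible. By weak continuity, we can choose the balls of stage $n$ with radii less than $2^{-n}$ and disjoint closures inside their parents, so that
$$N(O_\omega|y)>1-2^{-n}\quad\text{and}\quad N(Z_n|y)<2^{-n}\qquad\text{for }y\in\overline{W}_\omega.$$

Put $E=\bigcap_n\bigcup_{|\omega|=n}\overline W_\omega$ and $Z=\bigcup_nZ_n$. Let $\mathcal A$ be the algebra generated by all the $O_i$ and $O_\omega$. Since the $Z_n$ increase, (a) holds. For (b), take $n$ so large that $2^{-n}\le\delta$ and $v$ is constant on each $E\cap\overline W_\omega$ with $|\omega|=n$. Give $w$ that constant value on $O_\omega$, and any fixed value of $v$ elsewhere. □

A map on $X$ will be called *simple* if it takes finitely many values and its level sets belong to $\mathcal A$. A simple map is constant near each point outside $Z$.

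**Construction of a test** A test is a condition on state–action pairs that forces a part of the action to be random. It is built from the following data.

- A space $\Lambda$, finite or equal to $\mathcal C$, with its uniform measure $p$ (fair coin tossing on $\mathcal C$).
- A number $\eta_1\in(0,1/2)$. We put $\eta_{j+1}=\eta_j^4/16$.
- Finite subsets $B_j$ of the closed unit disc $B\subset\mathbb R^2$, with rounding maps $[\,\cdot\,]_j:B\to B_j$ that move each point by at most $\eta_j^4/2$.
- Continuous maps $\tau:E\to\overline{\mathbb N}$, $\ell:E\to\Lambda$ and $v_j:E\to B_j$, called the *depth*, the *label* and the *registers*.

Register $j$ will monitor two things: one statistic of the label, and the size of register $j-1$.

By Lemma 3, choose simple maps $w_j:X\to B_j$ with
$$N(\{w_j\ne v_j(y)\}|y)\le\eta_j^4/4\qquad(y\in E).\tag{2}$$
Let $g_1,g_2,\dots$ list the functions $1_O(x)1_W(t)$, with $O\in\mathcal A$ and $W\subset\Lambda$ clopen, each infinitely often. For a kernel $p_j$ on $\Lambda$ given $X$, write $p_jg(x)=\int g(x,t)\,p_j(dt|x)$.

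Starting from $p_0(\cdot|x)=p$ and $U_0=0$, define functions $X\times\Lambda\to\mathbb R^2$ by
$$G_j=\big(g_j,\tfrac14|U_{j-1}|^2\big),\qquad D_j=\tfrac12\big(G_j-p_{j-1}G_j\big),\qquad U_j=(1-\eta_j^3)w_j+\eta_j^2D_j.$$
Let $t_j(x)$ minimize $|U_j(x,\cdot)|$ on the support of $p_{j-1}(\cdot|x)$, and put
$$p_j(\cdot|x)=\begin{cases}p_{j-1}(\cdot|x)&\text{if }|w_j(x)|\le1/2,\\ \delta_{t_j(x)}&\text{otherwise.}\end{cases}$$

By induction, $G_j\in[0,1]^2$, $|D_j|\le1$ and $|U_j|\le2$. Also by induction, these three functions are constant on the cells of a finite partition into rectangles $O\times W$ as above, $t_j$ can be chosen simple, and $x\mapsto p_j(\cdot|x)$ is then simple.

Once $p_j(\cdot|x)$ is a Dirac measure it no longer changes. So the sequence is eventually constant for each $x$, and its limit $p_\infty(\cdot|x)$ is either $p$ or a Dirac measure. Since $p_{j-1}D_j=0$, we have
$$|U_j(x,t_j(x))|^2\le p_j|U_j|^2(x)\le p_{j-1}|U_j|^2(x)\le b_j(x)\le1,\tag{3}$$
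where $b_j=(1-\eta_j^3)|w_j|^2+\eta_j^4$.

For $(x,y)\in X\times E$, put $I_j(y)=1_{\{\tau(y)\ge j\}}$ and
$$u_j(x,y)=(1-\eta_j^3)w_j(x)+\eta_j^2I_j(y)D_j(x,\ell(y)).$$
The pair $(x,y)$ *passes* the test if, for every $j\in\mathbb N$,
$$|u_j(x,y)|\le1,\qquad v_j(y)=[u_j(x,y)]_j,\qquad\text{and}\qquad\ell(y)=t_j(x)\ \text{ if }\tau(y)=j.\tag{4}$$
In a passing pair, the state, depth and label determine the registers. If the depth is finite, the state and depth also determine the label.

**Lemma 4**

(a) *For every $x\in X$ and every value of the depth, there are values of the label and registers for which* (4) *holds for all $j$.*

(b) *If $(x,y)$ is a limit of passing pairs and $x\notin Z$, then $(x,y)$ passes.*

(c) *Let $\mu=\nu\otimes\varphi$ be a stable measure carried by the passing pairs. Then $\nu\{x:p_\infty(\cdot|x)\ne p\}\le32\eta_1$, and for $\nu$-a.e. $x$,*
$$\varphi(\tau=\infty,\ \ell\in\cdot\,|x)=\varphi(\tau=\infty|x)\,p_\infty(\cdot|x).\tag{5}$$

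*Proof* (a) We have $|U_j(x,\cdot)|\le1$ on the support of $p_j(\cdot|x)$. This follows from the triangle inequality if $|w_j(x)|\le1/2$, and from (3) otherwise. These supports decrease with $j$, and the $j$th contains $t_j(x)$. At a finite depth $i$, choose the label $t_i(x)$. At infinite depth, choose a label in the support of $p_\infty(\cdot|x)$. In both cases $|u_j|\le1$ for all $j$, and (4) prescribes the registers.

(b) For fixed $j$, the functions $u_j$, $v_j$, $t_j$ and $1_{\{\tau=j\}}$ are constant near $(x,y)$, and $\ell$ is continuous.

(c) In integrals with respect to $\mu$, functions on $X\times\Lambda$ are evaluated at $(x,\ell(y))$. By (2) and (4), every passing pair satisfies
$$\int|w_j(x')-u_j(x,y)|\,N(dx'|y)\le\eta_j^4.$$
Both vectors lie in $B$, so (1) gives
$$\big|\langle\nu,w_j\rangle-\langle\mu,u_j\rangle\big|\le\eta_j^4,\qquad\big|\langle\nu,|w_j|^2\rangle-\langle\mu,|u_j|^2\rangle\big|\le2\eta_j^4.\tag{6}$$
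Inserting the definition of $u_j$ in the first inequality yields
$$|\langle\mu,I_jD_j\rangle|\le(\eta_j^3+\eta_j^4)/\eta_j^2\le2\eta_j.\tag{7}$$
The second coordinate of (7), at index $j+1$, gives
$$\big\langle\mu,\ I_{j+1}\big(|U_j|^2-p_j|U_j|^2\big)\big\rangle\le16\eta_{j+1}=\eta_j^4.\tag{8}$$

On $\{\tau<j\}$ we have $|u_j|^2\le b_j$ by definition. On $\{\tau=j\}$ the same bound follows from (3) and (4). On $\{\tau>j\}$ we have $u_j=U_j$, and we use (8) and (3). Altogether,
$$\langle\mu,|u_j|^2\rangle\le\langle\nu,b_j\rangle+\eta_j^4.$$
With (6), this gives
$$\langle\nu,|w_j|^2\rangle\le(1-\eta_j^3)\langle\nu,|w_j|^2\rangle+4\eta_j^4,$$
that is, $\langle\nu,|w_j|^2\rangle\le4\eta_j$. Hence $\nu\{|w_j|>1/2\}\le16\eta_j$. Summing over $j$ proves the first assertion.

Now fix $g=1_O1_W$, and let $j\to\infty$ along the indices with $g_j=g$. The first coordinate of (7) and dominated convergence give
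$$\big\langle\mu,\ 1_{\{\tau=\infty\}}(g-p_\infty g)\big\rangle=0.$$
The sets $O$ and $W$ range over countable generating algebras, so (5) follows. □

*End of the proof of Theorem 2* Lemma 1 shows that (b) implies (a). Assume (a).

*Step 1: certificates.* The set $\{(k,n)\in[0,1]\times\mathbb N:r(k)\le n\}$ is analytic. It is therefore the image, under $(k,\theta)\mapsto(k,\theta_1)$, of a closed subset of $[0,1]\times\mathbb N^{\mathbb N}$. Take the closure of this subset in $[0,1]\times\overline{\mathbb N}^{\mathbb N}$ and add all the points $(k,\infty,\infty,\dots)$. We obtain a compact set $\Theta$ that projects onto $[0,1]$. Call $\theta$ *finite* if all its entries are finite. No point with finite $\theta$ has been added, so:

(i) If $(k,\theta)\in\Theta$ and $\theta$ is finite, then $\theta_1\ge r(k)$.

(ii) If $r(k)<\infty$, there is a finite $\theta$ with $(k,\theta)\in\Theta$ and $\theta_1=r(k)$.

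*Step 2: the tests.* We use two families of tests.

- For $i\in\mathbb N$, the test $T_i$ has label space $\mathcal C$ and depth $\theta_i$.
- For $n\in\mathbb N$, the test $T'_n$ has label space $\{1,\dots,n\}$. Its depth is $\infty$ if $\theta_1=n$, and $1$ otherwise.

Choose their numbers $\eta_1$ with total sum at most $\varepsilon/32$, and fix their sets $B_j$. Form the product of one copy of $\mathcal C$ with the label spaces and the sets $B_j$ of all the tests. This product is homeomorphic to $\mathcal C$, and we identify it with $E$. The labels and registers are its coordinate maps. Composing the first coordinate with a continuous surjection $\mathcal C\to\Theta$ gives a continuous map $y\mapsto(s(y),\theta(y))$. This map defines the depths, which are continuous on $E$.

Let $K\subset X\times E$ be the closure of the set of pairs that pass all the tests, and put
$$K_k=\{(x,y)\in K:s(y)=k\}.$$
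Different tests use different label and register coordinates. By Lemma 4(a), the part of $K$ on which the first coordinate of $y$ has any given value therefore projects onto $X$. By Lemma 2, this part carries a stable measure. In particular, every $K_k$ carries one.

A stable measure on $K$ has $\nu(Z)=0$, by (1) and Lemma 3(a). By Lemma 4(b), it is carried by the pairs that pass all the tests, so Lemma 4(c) applies to each test.

*Step 3: the costs.* Extend $s$ to a continuous function $d:\mathbb A\to[0,1]$, and put
$$c(x,a)=\operatorname{dist}\big((x,a),K\big)+(1-d(a))^2.$$
If $\mu$ is stable and $\langle\mu,d\rangle\le k$, Jensen's inequality gives $\langle\mu,c\rangle\ge(1-k)^2$, with equality exactly when $\mu(K_k)=1$. Thus the problem is consistent, its value is $(1-k)^2$, and its optimal stable measures are exactly the stable measures on $K_k$.

*Step 4: the lower bound.* Let $\nu\otimes\varphi$ be a stable measure on $K_k$. By Lemma 4(c), there is a set of states of measure at least $1-\varepsilon$ on which $\varphi(\cdot|x)$ is carried by $\{y\in E:s(y)=k\}$ and every test satisfies (5) with $p_\infty(\cdot|x)=p$. Fix such a state $x$.

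The uniform measure on $\mathcal C$ is nonatomic, so (5) for $T_i$ shows that $\varphi(\cdot|x)$ has no atom in $\{\theta_i=\infty\}$. Suppose that $\varphi(\cdot|x)$ has an atom $y$. Then $\theta(y)$ is finite, and $n:=\theta_1(y)\ge r(k)$ by (i). This is impossible if $r(k)=\infty$. Otherwise $\varphi(\theta_1=n|x)>0$, and (5) for $T'_n$ shows that each of its $n$ labels has positive probability. Whether or not there is an atom, the support has at least $r(k)$ points. This proves the last assertion of the theorem and shows that the order is at least $r(k)$.

*Step 5: the upper bound.* Let $n=r(k)<\infty$. Fix a value of the first coordinate that is mapped to a point $(k,\theta)$ as in (ii). Take a stable measure $\nu\otimes\varphi$ on the corresponding part of $K$. It is optimal by Step 3.

The only test of infinite depth is now $T'_n$. Hence, for $x\notin Z$, the action is determined by $x$ and the label $\ell$ of $T'_n$. By (5), for $\nu$-a.e. $x$ the measure $\varphi(\cdot|x)$ is either uniform on $n$ actions with distinct labels or a Dirac measure. Define $f_i(x)$ by $\delta_{f_i(x)}=n\,\varphi(\cdot\cap\{\ell=i\}|x)$ in the first case, and by $\delta_{f_i(x)}=\varphi(\cdot|x)$ in the second. On the remaining null set use any selector. Then $f_1,\dots,f_n$ are selectors and $\varphi=\frac1n\sum_i\delta_{f_i}$ holds $\nu$-a.e. So the order is $n$. □

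Theorem 3 needs two more lemmas. Hypothesis 2 is no longer assumed.

**Lemma 5** *Suppose that every mutually singular family among the laws $Q(\cdot|z)$ is countable. Let $\mu$ be a probability measure and $\lambda$ a $\sigma$-finite measure with $\int Q(\cdot|z)\mu(dz)\ll\lambda$. Then $Q(\cdot|z)\not\perp\lambda$ for $\mu$-a.e. $z$.*

*Proof* Among the laws singular to $\lambda$, take a maximal mutually singular family. It is countable, so one $\lambda$-null set $S$ carries all its members. For $\mu$-a.e. $z$ we have $Q(S|z)=0$. By maximality, such a law is not singular to $\lambda$. □

Fix a stable measure $\mu=\nu\otimes\varphi$, and write $\varphi h(x)=\int h(x,a)\varphi(da|x)$. For $h\in L^1(\mu)$, let $Ph$ be the $\nu$-density of $\int Q(\cdot|z)h(z)\mu(dz)$, regarded as a function on $\mathbb K$. The operator $P$ is positive, preserves integrals, and satisfies $P1=1$. Put
$$V=\{v\in L^\infty(\mu):\varphi v=0\},\qquad H=\{h\in L^\infty(\mu):h-Ph\in V\}.$$
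Thus $H$ consists of the bounded $h$ for which the signed measure $h\mu$ satisfies (1).

**Lemma 6** *If $Q(\cdot|z)\not\perp\nu$ for $\mu$-a.e. $z$, then $\dim H\ge\dim V+1$.*

*Proof* Take a jointly measurable density of the $\nu$-absolutely continuous part of $Q(\cdot|z)$, and let $q(z,x)$ be its minimum with $1$. Then $\int q(z,x)\nu(dx)>0$ for $\mu$-a.e. $z$. For $n\in\mathbb N$, put
$$S_n=\Big\{x:\int q(z,x)\mu(dz)\ge\frac1n\Big\},\qquad Lh(x,a)=1_{S_n}(x)\int q(z,x)h(z)\,\mu(dz).$$
The operators $L$ and $T=P-L$ are positive, and $|Lh|\le n\|h\|_1\,L1$. Since $L1=1-T1$, we have $\sum_{i\ge0}T^iL1\le1$. Hence the function $e=\sum_{i\ge0}2^{-i-1}T^iL1$ satisfies
$$L1\le2e,\qquad Te\le2e,\qquad\sum_{i\ge0}T^ie\le1.$$
If $|f|$ is at most a multiple of $e$, then $Gf:=\sum_{i\ge0}T^if$ is bounded and $(I-T)Gf=f$. Moreover, $\|GLh\|_\infty\le n\|h\|_1$. So $GL$ is a Hilbert–Schmidt operator on $L^2(\mu)$, and hence compact.

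We claim that $F=\{e=0\}$ has measure tending to $0$ as $n\to\infty$. On $F$ we have $L1=0$ and $Te=0$, so $Pe=0$ there. Therefore $P1_{F^c}=0$ and $P1_F=1$ on $F$. Since $P$ preserves integrals, $P1_F=0$ off $F$. It follows that $L1_F\le\min(L1,P1_F)=0$. Thus, up to a null set,
$$F\subset\Big\{z:\int_{S_n}q(z,x)\,\nu(dx)=0\Big\}.$$
By Fubini's theorem, $q(z,x)=0$ for $(\mu\times\nu)$-a.e. $(z,x)$ with $x\notin\bigcup_nS_n$. So the sets on the right decrease to a null set, which proves the claim.

Let $v_1,\dots,v_l\in V$ be linearly independent, with $l\ge0$. For $C=\{e\ge\delta\}$, the functions
$$1_C\,\big(v_i\,\varphi1_C-\varphi(1_Cv_i)\big)$$
belong to $V$, and they tend to $v_i$ in $L^1$ as $\mu(C)\to1$. Choose $n$ and $\delta>0$ so that they are linearly independent and $\mu(C)>0$. Let $W$ be their span. The operator
$$\Psi:L^2(\mu)\times W\to L^2(\mu),\qquad\Psi(h,w)=h-GLh-Gw,$$
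is a compact perturbation of the projection onto the first factor. It is therefore Fredholm of index $l$.

We have $(I-T)\Psi(h,w)=h-Ph-w$, and this function has integral $0$. So the range of $\Psi$ is annihilated by the functional $f\mapsto\langle\mu,(I-T)f\rangle$, whose value at $1$ is $\langle\mu,L1\rangle>0$. Hence $\dim\ker\Psi\ge l+1$. If $(h,w)\in\ker\Psi$, then $h=GLh+Gw$ is bounded and $h-Ph=w$. Thus $(h,w)\mapsto h$ embeds $\ker\Psi$ in $H$. □

*End of the proof of Theorem 3* By Hypothesis 1 and Theorem 1, the optimal stable measures form a nonempty, convex, tight and weakly closed set. By the Prokhorov and Krein–Milman theorems, it has an extreme point $\mu=\nu\otimes\varphi$.

Suppose that $\dim H>m+1$. Then some nonzero $h\in H$ with $|h|\le1$ satisfies $\langle\mu,h\rangle=0$ and $\langle\mu,hd_i\rangle=0$ for all $i$. The measures $(1\pm h)\mu$ are stable and feasible. Their average is optimal, so both are optimal, which contradicts extremality. Hence $\dim H\le m+1$. Lemma 5 with $\lambda=\nu$ and Lemma 6 now give $\dim V\le m$.

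Let $\Gamma$ belong to a countable base of $\mathbb A$. Disjoint sets $S$ of positive $\nu$-measure on which $0<\varphi(\Gamma|x)<1$ give linearly independent elements $1_S(x)(1_\Gamma(a)-\varphi(\Gamma|x))$ of $V$. So, after a change on a null set, $\varphi(\cdot|x)$ is a Dirac measure except at atoms of $\nu$. If $Q$ is nonatomic, then so is $\nu$ by (1), and the order is $1$.

In general, an atom $x$ at which the support of $\varphi(\cdot|x)$ has $n_x$ points contributes $n_x-1$ dimensions to $V$. Hence $\sum_x(n_x-1)\le m$. For each such $x$, cut $[0,1)$ into intervals whose lengths are the probabilities of its actions. There are at most $m$ cut points in all, so the common refinement has at most $m+1$ intervals. Let $\alpha_i$ be the length of the $i$th, and let $f_i(x)$ be the action whose interval contains it. At all other states, let $f_i(x)$ be the only action used. Then $\varphi=\sum_i\alpha_i\delta_{f_i}$. □

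## 4 Examples

**An inventory system** Consider the store of González-Hernández and Villarreal (2009, Sect. 4), with $n$ products and capacity $M$. We take the stock $y$ after ordering as the action. Then
$$\mathbb X=\Big\{x\in[-R,M]^n:\sum_ix^i\le M\Big\},\qquad A(x)=\Big\{y:y\ge x,\ y\ge0,\ \sum_iy^i\le M\Big\},$$
where we keep only the states with $A(x)\neq\emptyset$. These form a compact set that the process never leaves. The dynamics are $x_{t+1}=y_t-\xi_t$. Assume that the demand vectors $\xi_t$ are independent, with a common nonatomic law $\sigma$ on $[R_0,R]^n$, where $R_0>0$. Then $Q$ is weakly continuous and nonatomic.

Suppose first that $\sigma$ has a nonzero absolutely continuous part. Mutually singular translates of $\sigma$ have their absolutely continuous parts on essentially disjoint sets of positive Lebesgue measure, so there are only countably many of them. By Theorem 3, every problem satisfying Hypothesis 1 has order $1$, whatever the number of constraints.

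Suppose instead that $\sigma$ is singular. Hypothesis 2(b) holds with $X=[-R,0]^n$ and $Y=[0,\min(R_0,M/n)]^n$. Every $N(\cdot|y)$ is singular, while their average over uniformly distributed $y\in Y$ is absolutely continuous. Lemma 5, applied to $N$ and Lebesgue measure, therefore gives Hypothesis 2(c). By Theorem 2, every lower semianalytic function $r$ occurs for suitable continuous costs and one constraint.

The second case includes one product with a Cantor-distributed demand. It also includes two products whose demands are each uniform on $[R_0,R]$ and add up to $R_0+R$.

**An example with smooth costs and no constraints** Keep the inventory system with singular $\sigma$, and let $S\subset[0,1]$ be analytic. Apply the construction in Theorem 2 to the function $r$ that equals $1$ on $S$ and $\infty$ elsewhere. The set $\{(k,z):z\in K_k\}$ is compact, so it is the zero set of a nonnegative $C^\infty$ function $(k,z)\mapsto c_k(z)$ on $\mathbb R^{1+2n}$.

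For the unconstrained problem with cost $c_k$, the optimal stable measures are the stable measures on $K_k$. By Steps 4 and 5, the order is $1$ for $k\in S$ and $\infty$ for $k\in[0,1]\setminus S$. The map $k\mapsto c_k$ is continuous into $C^\infty(\mathbb R^{2n})$, and $S$ was arbitrary. Together with Lemma 1, this shows that the smooth costs of order $1$ form a complete analytic set, as do those of finite order. Even for this one system, no Borel condition on the cost is necessary and sufficient for the bound $m+1$.

**An example without stable finite mixtures** In the same system, apply the construction with $r\equiv\infty$. Take $X$ as the state space and $K_0$ as the set of admissible pairs. The resulting system is compact, weakly continuous and nonatomic, and it has stable measures. By Step 4, each of them has a control that is nonatomic on a set of states of positive measure. Hence no finite or countable mixture of selectors, even with state-dependent weights, has an invariant probability measure.
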